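# Central Paths on Klee–Minty Cubes with Linearly Many Redundant Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** Redundant constraints can steer the central path past all $2^n$ vertices of the $n$-dimensional Klee–Minty cube, and the best previous construction uses $O(n4^n)$ of them. We show that $O(n)$ suffice on a differently deformed cube, at the price of exponentially long coefficients. Let $n\ge2$ and $0<\delta\le1/4$, and let the $\delta$-corner of a vertex be the simplex spanned by the first $\delta$-fraction of its edges. Over all deformations, the least number of inequalities with which the central path visits all $\delta$-corners in simplex order lies between $n/\delta$ and $n/\delta+n+1$. If the duality gap may fall by at most a factor $\nu\ge4$ during the visits, the least number is $\Theta\big((n+4^n/\ln^2\nu)/\delta\big)$. For the classical cube, with the neighborhoods used by Deza, Terlaky, and Zinchenko, we prove that the order $n4^n$ cannot be lowered.

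**Key words:** Linear programming, central path, Klee–Minty cube, redundant constraints, total curvature

## 1 Introduction

Suppose that $c^Tx$ is to be minimized over a full-dimensional polytope $P=\{x\in\mathbb R^n: s_i(x)\ge0,\ i=1,\dots,m\}$. The affine functions $s_i$ are positive in the interior of $P$ and may be redundant or repeated. The central path consists of the minimizers $x(\mu)$ of
$$c^Tx/\mu-\sum_{i=1}^m\ln s_i(x),\qquad \mu>0 .$$
The duality gap at $x(\mu)$ is $m\mu$, and path-following methods divide it by $\nu$ in $O(\sqrt m\ln\nu)$ iterations [15]. The total curvature $K$ of the path is the length of the curve traced by its unit tangent.

Deza, Nematollahi, Peyghami, and Terlaky [8] discovered that redundant constraints can make the central path imitate the simplex method on the Klee–Minty cube. They used $O(n^22^{6n})$ constraints. This was lowered to $O(n^34^n)$ in [9] and, with sharper estimates, by Deza, Terlaky, and Zinchenko [10], who also proved $K\ge\frac1{2n}(8/5)^{n-2}$ for a suitable choice of parameters. Nematollahi and Terlaky [14] reached $O(n4^n)$. Later, Allamigeon, Benchimol, Gaubert, and Joswig [2] obtained total curvature $\Omega(2^{n/2})$ with $O(n)$ inequalities, and Allamigeon, Gaubert, and Vandame [4] obtained $\Omega(2^n)$ iterations with $2n$ inequalities. These last two results do not assert that the path approaches every vertex.

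We determine how many inequalities are needed to visit every vertex. We allow any combinatorial cube on which the objective is monotone along the Klee–Minty path, and measure closeness to a vertex relative to its edges. Throughout, $n\ge2$ and $0<\delta\le1/4$.

An explicit cube with one redundant inequality, repeated $\lceil48n/\delta\rceil$ times, has a central path that visits all $\delta$-corners in order, stays in a tube around the simplex path, and has $K\ge(2^n-2)/9$ (Theorem 1). Its data are integers with up to $2^n$ bits. For the visits alone, $n/\delta+n+1$ inequalities suffice and $n/\delta$ are necessary (Theorem 2). When the decrease of the gap is limited to a factor $\nu\ge4$, we find the optimal number up to an absolute constant factor (Theorem 3). In the setting of [10], where the cube is the classical one, every choice of redundant constraints needs $m\ge(n-1)4^n/12$ (Theorem 4). A change of cube is therefore essential.

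The construction draws on several known ideas. Cubes with all vertices on a planar shadow go back to Murty and Goldfarb; see [5]. Ours is built by repeated reflection, following Ben-Tal and Nemirovski [6] and Kaibel and Pashkovich [12], with a hyperbola in place of a circle. Its inequalities resemble those of [4] in shape and magnitude. Shadow paths are related to the central path in [3]. Kaul and Végh [13] explain the example of [2] as a folding approximation of the square root, and our shadow also approximates that function. The comparisons with the central path in those works lose a factor polynomial in $m$. Placing the path inside each corner requires the finer local analysis given here.

Section 2 introduces the cube and gives sufficient conditions for the visits. Section 3 gives necessary conditions, and Section 4 combines the two for three choices of the cube's parameter. Section 5 treats the classical cube, and Section 6 concludes.

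## 2 Sufficient Conditions for Visiting the Vertices of a Deformed Cube

### 2.1 The Simplex Order and the Corners

Put $N=2^n$. For $t\in\{0,\dots,N-1\}$ define
$$\xi_n(t)=2t-(N-1),\qquad \xi_{k-1}(t)=2^{k-1}-|\xi_k(t)|\quad(k=n,\dots,1),$$
and let $S(t)=\{k\ge1:\xi_k(t)>0\}$. The sequence $S(0)=\emptyset,\dots,S(N-1)=\{n\}$ is the reflected Gray code.

A *Klee–Minty cube* is a combinatorial $n$-cube with vertices $v^S$, $S\subseteq\{1,\dots,n\}$, together with an objective for which the vertices $v_t:=v^{S(t)}$ satisfy $c^Tv_0<\dots<c^Tv_{N-1}$. The central path visits given neighborhoods of the vertices *in order* if there are $\mu_0<\dots<\mu_{N-1}$ with $x(\mu_t)$ in the neighborhood of $v_t$.

A *$k$-block* is a set of $2^k$ consecutive integers starting at a multiple of $2^k$. Define $\Delta_k=\Delta_k(t)$ so that $t+\Delta_k$ is the mirror image of $t$ in the midpoint of its $k$-block.

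**Lemma 1.** *The numbers $\Delta_1,\dots,\Delta_n$ are distinct odd integers, $|\xi_k(t)|=|\Delta_k|$, and $S(t+\Delta_k)$ differs from $S(t)$ exactly in $k$. Moreover:*

*(a) If $j>k$, then $|\Delta_k(t+\Delta_j)|=|\Delta_k|$. If also $\Delta_j\Delta_k>0$, then $|\Delta_j|>|\Delta_k|$.*

*(b) If $j<k$, then $\Delta_k(t+\Delta_j)=\Delta_k-2\Delta_j$, and this number has the sign of $\Delta_k$.*

*Proof.* By downward induction on $k$, the restriction of $\xi_k$ to a $k$-block is $\pm2(t-\text{midpoint})$. Reflection of the $j$-block thus negates $\xi_j$ and preserves $\xi_k$ for $k<j$. For $k>j$ it keeps $t$ in the same half of its $k$-block. Finally, for $j>k$ the midpoint of the $j$-block lies outside the convex hull of the $k$-block. All the claims follow. □

In particular $t\mapsto S(t)$ is a bijection, $\xi_0=0$, and $1\in S(t)$ exactly when $t\equiv1,2\pmod4$.

Let $v$ be a vertex of a simple polytope $P$, with neighbors $w_1,\dots,w_n$. Every point can be written uniquely as
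$$x=v+\sum_j\lambda_j(w_j-v).\tag{1}$$
Here $\lambda_j=\sigma_j(x)/\sigma_j(w_j)$, where $\sigma_j$ is the slack of the facet through $v$ that misses $w_j$. Put $\Lambda_v(x)=\sum_j\lambda_j$. The *$\delta$-corner* of $v$ is
$$\mathcal U_\delta(v)=\{x\in P:\Lambda_v(x)\le\delta\}.$$

From any other vertex $v'$, an edge path along which $\Lambda_v$ decreases leads to $v$ through some $w_j$. Hence $\Lambda_v(v')\ge1$, and so
$$\Lambda_v(x')\ge1-\delta\qquad\text{for }x'\in\mathcal U_\delta(v'),\ v'\ne v.\tag{2}$$
The corners are therefore pairwise disjoint.

### 2.2 The Cube

Fix $\rho>1$ and put $R_k=\rho^{2^k-1}$. We study the problem
$$
\mathrm{LP}(\rho,h)\quad\left\{
\begin{array}{ll}
\min\ \sum_{j}(R_j+1)x_j\\[2pt]
x_k\ge0,&k=1,\dots,n,\\[2pt]
x_k+\sum_{j<k}(R_j+1)x_j\le(R_k-1)\big(1+\sum_{j>k}x_j\big),&k=1,\dots,n,\\[2pt]
\ell(x):=1+\sum_jx_j\ge0,&\text{repeated }h\text{ times.}
\end{array}\right.
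$$
It has $m=2n+h$ inequalities, and the last one is plainly redundant. The central path also makes sense for real $h>0$, with barrier term $-h\ln\ell$. For this problem we write $s_k=R_kx_k$, and $\bar s_k$ for the slack of the other inequality with index $k$.

**Proposition 1.** *The feasible region and objective of $\mathrm{LP}(\rho,h)$ form a Klee–Minty cube. At $v^S$ one has $\bar s_k=0$ for $k\in S$ and $s_k=0$ for $k\notin S$. Moreover,*
$$\ell(v_t)=\rho^t,\qquad c^Tv_t=\rho^{2t}-1,\qquad (s_k+\bar s_k)(v_t)=\rho^t\sqrt{R_k}\,\big(\rho^{|\Delta_k|/2}-\rho^{-|\Delta_k|/2}\big).\tag{3}$$

*Proof.* Put $p_k(y)=1+\sum_{j\le k}R_jy_j$ and $q_k(y)=1-\sum_{j\le k}y_j$. Let $Q_k\subset\mathbb R^k$ be given by
$$0\le R_jy_j\le R_jq_{j-1}-p_{j-1},\qquad j=1,\dots,k .$$
We claim that $Q_k$ is a combinatorial cube, and that
$$p_k=1/q_k=\sqrt{R_k}\,\rho^{\xi_k(t)/2}$$
at the vertex whose tight upper bounds are those indexed by $S(t)\cap\{1,\dots,k\}$. This holds for $k=0$.

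Assume the claim for $k-1$. At the vertex of $Q_{k-1}$ given by $t$, the recursion for $\xi$ yields
$$p_{k-1}=\sqrt{R_k}\,\rho^{-|\xi_k|/2},\qquad R_kq_{k-1}=\sqrt{R_k}\,\rho^{|\xi_k|/2}.$$
Thus $R_kq_{k-1}-p_{k-1}>0$ on $Q_{k-1}$, and $Q_k$ is combinatorially a prism over $Q_{k-1}$. At the lower bound on $y_k$ we have $(p_k,q_k)=(p_{k-1},q_{k-1})$. At the upper bound we have $(p_k,q_k)=(R_kq_{k-1},p_{k-1}/R_k)$. This proves the claim, and for $k=n$ it gives $p_n=1/q_n=\rho^t$.

Since $q_n>0$ on $Q_n$, the projective map $x=y/q_n(y)$ preserves the combinatorial type. It satisfies $\ell(x)=1/q_n(y)$. Its inverse $y=x/\ell(x)$ is defined for all $x\ge0$. Multiplying the inequalities of $Q_n$ by $\ell(x)$ gives exactly $s_k\ge0$ and $\bar s_k\ge0$. Finally $c^Tx+1=\ell(x)p_n(y)$, and (3) follows. □

### 2.3 Centrality Near a Vertex

Fix $t$, and write $v=v_t$, $w_j=v_{t+\Delta_j}$ and $\omega_j=\rho^{\Delta_j}$. Of the pair $s_k,\bar s_k$, let $\sigma_k$ be the one that vanishes at $v$, and let $\tau_k$ be the other. Lemma 1 and (3) give
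$$\frac{\tau_k(w_j)}{\tau_k(v)}=\begin{cases}(\omega_k-\omega_j^2)/(\omega_k-1),&j<k,\\0,&j=k,\\ \omega_j,&j>k.\end{cases}$$
The change of the objective along the $j$th edge is proportional to $\omega_j^2-1$. We split off a multiple of it by defining $E_{jk}$ through
$$\frac{\tau_k(w_j)}{\tau_k(v)}-1=\frac{\omega_j^2-1}{1-\omega_k}+E_{jk}.\tag{4}$$
Also put
$$b_k=\frac{\omega_k}{(\omega_k-1)^2},\qquad B=\sum_kb_k,\qquad\beta=\frac{\rho}{(\rho-1)^2}.$$

**Lemma 2.** *We have $E_{jk}\le2b_k(\omega_j-1)^2$ for all $j,k$. Moreover $B\le\frac52\beta$, and*
$$\sum_j\frac1{(\omega_j-1)^2}\le n+2B,\qquad\sum_{\omega_j>1}\frac1{\omega_j-1}\le B,\qquad\sum_{\omega_j<1}\frac1{1-\omega_j}\le n+B.$$

*Proof.* For $j<k$ we have $E_{jk}=0$. Next, $E_{kk}=\omega_k=b_k(\omega_k-1)^2$. For $j>k$,
$$\frac{E_{jk}}{(\omega_j-1)^2}=\frac{\omega_j+\omega_k}{(\omega_j-1)(\omega_k-1)}=\frac1{\omega_k-1}+\frac{1+\omega_k}{(\omega_j-1)(\omega_k-1)}.$$
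This is negative if $\Delta_j\Delta_k<0$. Otherwise $|\omega_j-1|>|\omega_k-1|$ by Lemma 1(a), and replacing $\omega_j$ by $\omega_k$ on the right gives the upper bound $2b_k$.

By convexity of $\sinh$ on $[0,\infty)$,
$$b_k=\frac1{4\sinh^2(\frac12\Delta_k\ln\rho)}\le\frac{\beta}{\Delta_k^2}.$$
The $\Delta_k$ are distinct odd integers, so $B\le\pi^2\beta/4\le\frac52\beta$. The three remaining bounds hold term by term. □

Let $\lambda\ge0$ with $\Lambda=\sum_j\lambda_j<1$, and let $x$ be given by (1). Put
$$\theta_0=\ell(v)/\ell(x),\qquad\theta_k=\tau_k(v)/\tau_k(x)\quad(k=1,\dots,n).$$
The point $x$ is a convex combination of vertices with weight $1-\Lambda$ on $v$. Hence
$$0<\theta_k\le\frac1{1-\Lambda}\quad(k=0,\dots,n),\qquad\frac1{\theta_0}=1+\sum_j\lambda_j(\omega_j-1).\tag{5}$$
For a parameter $g>0$, define $\varphi(\omega)=g(\omega^2-1)-(\omega-1)$ and
$$\gamma=gh\theta_0+\sum_{k=1}^n\frac{\theta_k}{1-\omega_k},\qquad G_j=h\theta_0\varphi(\omega_j)-\sum_{k=1}^n\theta_kE_{jk}.$$

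**Lemma 3.** *If $\gamma>0$ and $\lambda_jG_j=1$ for all $j$, then $x=x(\mu)$ with $\mu=\rho^{2t}/\gamma$.*

*Proof.* The point $x$ is interior, since all $\lambda_j>0$ and $\Lambda<1$. The vectors $w_j-v$ form a basis. Stationarity along $w_j-v$ reads
$$\gamma(\omega_j^2-1)=\frac1{\lambda_j}+h\theta_0(\omega_j-1)+\sum_{k=1}^n\theta_k\Big(\frac{\tau_k(w_j)}{\tau_k(v)}-1\Big).$$
By (4) and the definition of $\gamma$, this is $1/\lambda_j=G_j$. □

### 2.4 Finding $h$

We solve these equations with Browder's theorem [7]: if $X$ is a compact box and $F:[0,1]\times X\to X$ is continuous, then $\{(a,z):F(a,z)=z\}$ has a connected component that meets both $\{0\}\times X$ and $\{1\}\times X$.

**Proposition 2.** *Let $h\ge4(n+5\beta)/\delta$. Then the central path of $\mathrm{LP}(\rho,h)$ visits all $\delta$-corners in order. The visits can be chosen so that, in the coordinates (1) at $v_t$,*
$$\lambda_j\le\frac4{h(\omega_j-1)^2},\qquad\ell(x(\mu_t))\le\frac98\rho^t,\qquad\frac25\le\frac{\rho^{2t}}{h\mu_t}\le\frac34.\tag{6}$$

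*Proof.* Take $g=1/2$, so that $\varphi(\omega)=(\omega-1)^2/2$. The hypothesis gives $B\le h/32$ and $n+B\le h/16$.

Fix $t$. For $a\in[0,1]$ and $z\in[0,4]^n$ put
$$\lambda_j=\frac{az_j}{h(\omega_j-1)^2}.$$
By Lemma 2 and (5),
$$\Lambda\le\frac{4(n+2B)}h\le\delta,\qquad\theta_k\le\frac43\quad(k=0,\dots,n),\qquad\frac1{\theta_0}\le1+\frac{4B}h\le\frac98 .$$
Define
$$F_j(a,z)=\Big[\frac{\theta_0}2-\frac ah\sum_{k=1}^n\frac{\theta_kE_{jk}}{(\omega_j-1)^2}\Big]^{-1},\qquad\Gamma_t=\frac{\theta_0}2+\frac ah\sum_{k=1}^n\frac{\theta_k}{1-\omega_k}.$$
The bracket is at least $\frac49-\frac{8B}{3h}\ge\frac49-\frac1{12}>\frac14$. So $F$ is continuous and takes values in $[0,4]^n$. Lemma 2 also gives
$$\frac25<\frac49-\frac1{24}\le\Gamma_t\le\frac23+\frac1{12}=\frac34 .$$
Suppose that $F(a,z)=z$ with $a>0$. Apply Lemma 3 with weight $h/a$ in place of $h$. It shows that the point $x\in\mathcal U_\delta(v_t)$ is central for $\mathrm{LP}(\rho,h/a)$, with parameter $(a/h)\rho^{2t}/\Gamma_t$.

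Now apply Browder's theorem to the product of these maps over all $t$, on $X=[0,4]^{nN}$. On the resulting connected set, the functions $M_t=\rho^{2t}/\Gamma_t$ are continuous. At $a=0$ they equal $2\rho^{2t}$, which increases with $t$. At $a>0$, an equality $M_t=M_{t+1}$ would put one central point in two disjoint corners. Hence $M_0<\dots<M_{N-1}$ on the whole set. Any of its points with $a=1$ gives the required visits. □

## 3 Necessary Conditions on the Number of Constraints

In this section the inequalities are arbitrary. Stationarity at $x=x(\mu)$ says that
$$\sum_{i=1}^m\frac{s_i(y)}{s_i(x)}=m+\frac{c^T(y-x)}\mu\qquad\text{for all }y\in\mathbb R^n.\tag{7}$$
Take a second central point $x'=x(\mu')$, and put $r_i=s_i(x')/s_i(x)$ and $d=c^T(x-x')$. Applying (7) at both points gives the standard relations
$$\sum_ir_i=m-\frac d\mu,\qquad\sum_i\frac1{r_i}=m+\frac d{\mu'}.\tag{8}$$
We also use the following consequence of $\delta\le1/4$:
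$$r+\frac1r-2\ge\frac{(1-2\delta)^2}{\delta(1-\delta)}\ge\frac1{3\delta}\qquad\text{if }\max\{r,1/r\}\ge\frac{1-\delta}\delta.\tag{9}$$

**Proposition 3.** *Let a Klee–Minty cube be described by $m$ inequalities.*

*(a) If the central path meets $\mathcal U_\delta(v_{N-1})$, then $m\ge n/\delta$.*

*(b) If it meets all $\delta$-corners, in any order, at parameters within a factor $\nu>1$ of one another, then*
$$m\ge\frac1{3\delta}\Big(n+\frac{4^n}{\ln^2\nu}\Big).$$

*Proof.* (a) Let $x$ be a central point in the corner of $v=v_{N-1}$, and let $\Lambda=\Lambda_v(x)\in(0,\delta]$. The point $y=v+(x-v)/\Lambda$ is a convex combination of the neighbors of $v$, so it is feasible. As $v$ maximizes the objective, $c^Ty\le c^Tx$. Each of the $n$ facets through $v$ contributes $1/\Lambda$ to the left side of (7), and the other terms are nonnegative. Hence $n/\delta\le m$.

(b) If $\ln\nu\ge N$, the bound follows from (a). Otherwise, choose visits $x=x(\mu)$ and $x'=x(\mu')$ to two different corners with
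$$0<\eta:=\frac12\ln\frac\mu{\mu'}\le\frac{\ln\nu}{2(N-1)}\le\frac{2\ln\nu}{3N}<\frac23 .$$
Eliminating $d$ from (8) gives $\sum_i(\mu r_i+\mu'/r_i)=m(\mu+\mu')$. Equivalently,
$$\sum_i\Big(e^\eta r_i+\frac1{e^\eta r_i}-2\Big)=2m(\cosh\eta-1).$$
Every term on the left is nonnegative. By (2), some facet has $r_i\ge(1-\delta)/\delta$. Since $\cosh\eta-1\le\frac34\eta^2$ in the present range, (9) yields
$$\frac1{3\delta}\le\frac32m\eta^2\le\frac{2m\ln^2\nu}{3N^2}.$$
Thus $2m\ge4^n/(\delta\ln^2\nu)$. Adding (a) finishes the proof. □

## 4 Geometrically Spaced Vertices: Picking $\rho$

### 4.1 The Ratio $\rho=2$, the Tube, and the Total Curvature

Define the tube $\mathcal T_\delta$ around the simplex path as follows. A feasible point $x$ belongs to it if, for some $t$, every representation of $x$ as a convex combination of vertices has total weight at least $1-\delta$ on $v_t$ and $v_{t+1}$.

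The total curvature of a regular $C^2$ arc is at least the sum of the turning angles of any inscribed polygon [1, Chapter V]. By the triangle inequality on the sphere, it is then at least the sum of the angles between successive members of any ordered list of non-overlapping chords. The angle between two unit vectors is at least the difference of their first coordinates.

**Theorem 1.** *Let $n\ge2$, $0<\delta\le1/4$ and $h\ge48n/\delta$. The central path of $\mathrm{LP}(2,h)$ has the following properties.*

*(a) It visits all $\delta$-corners in order, at points $x^t$ with $\|x^t-v_t\|_1\le\delta\min_{u\ne t}\|v_u-v_t\|_1$.*

*(b) It is contained in $\mathcal T_\delta$.*

*(c) Its total curvature is at least $(2^n-2)/9$.*

*Proof.* (a) Here $\beta=2$, so Proposition 2 applies. Let $x^t=x(\mu_t)$. Feasible points satisfy $\|x\|_1<\ell(x)$, and $(\omega+1)/(\omega-1)^2\le6$ whenever $0<\omega\le1/2$ or $\omega\ge2$. By (6),
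$$\|x^t-v_t\|_1\le2^t\sum_j\lambda_j(\omega_j+1)\le\frac{24n}h2^t\le\delta2^{t-1}.$$
For $u\neq t$ we have $\|v_u-v_t\|_1\ge|2^u-2^t|\ge2^{t-1}$.

(b) Let $x=x(\mu)$, and put
$$f(y)=\frac{c^Ty+1}\mu-\frac{h\ell(y)}{\ell(x)},\qquad\zeta=\frac{h\mu}{2\ell(x)}.$$
By (7), $f(x)\le f(y)+2n$ for every feasible $y$. By (3), $\mu f(v_u)=(2^u-\zeta)^2-\zeta^2$. Let $e_u\ge0$ be the excess of $(2^u-\zeta)^2$ over its minimum for $0\le u<N$. Every convex representation $x=\sum_u\alpha_uv_u$ then satisfies
$$\sum_u\alpha_ue_u\le2n\mu=\frac{4n}h\,\zeta\sum_u\alpha_u2^u.\tag{10}$$

Choose $t\in\{0,\dots,N-2\}$ such that $\zeta\ge2^t$ unless $t=0$, and $\zeta\le2^{t+1}$ unless $t=N-2$. For $u<t$, comparison with the index $t$ gives
$$e_u\ge(2^t-2^u)(2\zeta-2^t-2^u)\ge2^t\zeta/4.$$
For $u>t+1$, comparison with the index $t+1$ gives
$$e_u\ge(2^u-2^{t+1})^2\ge4^u/4\ge2^u\zeta/2.$$
Put $A=\sum_{u<t}\alpha_u$ and $A'=\sum_{u>t+1}\alpha_u2^{u-t}$. Dividing (10) by $2^t\zeta$ gives
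$$\frac A4+\frac{A'}2\le\frac{4n}h(2+A').$$
Since $4n/h\le1/4$, we get $A+A'\le32n/h\le\delta$. The weight outside $\{v_t,v_{t+1}\}$ is at most $A+A'$.

(c) By (3), the first coordinate of $v_t$ is $2^{t-1}$ for $t\equiv1,2\pmod4$, and it is $0$ otherwise. Consider the $2^{n-1}$ chords $x^{t+1}-x^t$ with $t$ even. By (6), each has length at most $\frac{27}82^t$.

For $t\equiv0\pmod4$, the first coordinate of the chord is at least $(1-2\delta)2^t\ge2^{t-1}$. For $t\equiv2\pmod4$, it is at most $-(1-2\delta)2^{t-1}\le-2^{t-2}$. After normalization, the first coordinates are alternately at least $4/27$ and at most $-2/27$. Therefore $K\ge\frac29(2^{n-1}-1)$. □

*Remark 1.* As observed in [10], preprocessing removes repeated inequalities. For an integer $h\ge2$, they can be replaced by new variables $y_1,\dots,y_{h-1}\ge0$ with $\sum_iy_i\le\ell(x)$. The feasible region is then combinatorially the product of a cube and a simplex, and no inequality is redundant. Minimizing the new barrier terms over $y$ gives $-h\ln\ell(x)$ plus a constant, so the $x$-part of the central path is unchanged.

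### 4.2 Large $\rho$ and the Leading Constant

**Theorem 2.** *Let $n\ge2$ and $0<\delta\le1/4$. Let $M(n,\delta)$ be the least number of inequalities in a description of a Klee–Minty $n$-cube whose central path visits all $\delta$-corners in order. Then*
$$\frac n\delta\le M(n,\delta)\le\frac n\delta+n+1 .$$

*Proof.* The lower bound is Proposition 3(a). For the upper bound, take $h=\lfloor n/\delta\rfloor-n+1$. Then $n+h>n/\delta$ and $h>3n$. We show that $\mathrm{LP}(\rho,h)$ works for all large $\rho$, using Lemma 3 with $g=\rho^{-1/2}$. Asymptotic notation refers to $\rho\to\infty$ with $n$ and $\delta$ fixed.

Fix $t$. We have $\varphi(\omega_j)=1+o(1)$ if $\Delta_j<0$, and $\varphi(\omega_j)=(1+o(1))g\omega_j^2$ if $\Delta_j>0$. In both cases $(\omega_j-1)^2=O(\sqrt\rho\,\varphi(\omega_j))$. Since $B=O(1/\rho)$, Lemma 2 gives
$$\sum_k\max\{E_{jk},0\}=o(\varphi(\omega_j)).$$

Consider the box $0\le\lambda_j\le4/(3h\varphi(\omega_j))$. Uniformly on it, $\Lambda\le\frac49+o(1)$ and $\sum_j\lambda_j\omega_j=o(1)$. For large $\rho$, (5) therefore gives
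$$\theta_k\le2,\qquad\frac1{\theta_0}=1-\Lambda+o(1),\qquad G_j\ge(1-o(1))\,h\theta_0\varphi(\omega_j).$$
So $\lambda\mapsto(1/G_j)_j$ maps the box continuously into itself, and has a fixed point by Brouwer's theorem. Because $\sum_j1/\varphi(\omega_j)\le n+o(1)$, the fixed point satisfies $\Lambda\le\frac nh(1-\Lambda)+o(1)$. Hence
$$\Lambda\le\frac n{n+h}+o(1)<\delta .$$

By Lemma 2, $\gamma\ge(1-o(1))h\rho^{-1/2}>0$ and $\gamma=O(1)$. Lemma 3 now gives a visit to $\mathcal U_\delta(v_t)$ at $\mu_t=\rho^{2t}/\gamma$. The same bounds give $\mu_{t+1}/\mu_t=\Omega(\rho^{3/2})$, so the visits are in order. □

### 4.3 A Prescribed Decrease of the Duality Gap

**Theorem 3.** *Let $n\ge2$, $0<\delta\le1/4$ and $\nu\ge4$. Define $M(n,\delta,\nu)$ like $M(n,\delta)$, with the added requirement $\mu_{N-1}/\mu_0\le\nu$. Then*
$$\frac1{3\delta}\Big(n+\frac{4^n}{\ln^2\nu}\Big)\le M(n,\delta,\nu)\le\frac1\delta\Big(5n+320\,\frac{4^n}{\ln^2\nu}\Big).$$

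*Proof.* The lower bound is Proposition 3(b). For the upper bound, take $\rho=\nu^{1/(4N)}$ and $h=\lceil4(n+5\beta)/\delta\rceil$. By (6),
$$\mu_{N-1}/\mu_0\le2\rho^{2N}=2\sqrt\nu\le\nu .$$
Also $\beta\le1/\ln^2\rho=16\cdot4^n/\ln^2\nu$ and $2n+1\le n/\delta$. These give the stated bound on $2n+h$. □

*Remark 2.* Fix $\delta$, and let $\ln4\le\ln\nu\le2^n/\sqrt n$. In these instances the number $2^n$ of corners visited is $\Theta(\sqrt m\ln\nu)$, the order of the classical iteration bound. Proposition 3(b) also shows that a polynomial $m$ forces $\ln\nu$ to be exponential in $n$.

## 5 The Classical Cube

We return to the setting of [10]. The objective is $x_n$. With $x_0=0$, the cube $\mathcal C_\varepsilon$ is given by
$$s_k=x_k-\varepsilon x_{k-1}\ge0,\qquad\bar s_k=1-\varepsilon x_{k-1}-x_k\ge0,\qquad k=1,\dots,n.$$
The neighborhood $\mathcal N_\delta(v^S)$ consists of the points of $\mathcal C_\varepsilon$ with $\bar s_k\le\varepsilon^{k-1}\delta$ for $k\in S$ and $s_k\le\varepsilon^{k-1}\delta$ for $k\notin S$.

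*Remark 3.* On $\mathcal N_\delta(v)$ we have $\lambda_1\le\delta$, and $\lambda_k\le\varepsilon^{k-1}\delta/(1-2\varepsilon)$ for $k\ge2$. Summing gives $\mathcal N_\delta(v)\subseteq\mathcal U_{\delta/(1-2\varepsilon)}(v)$. The visits in [10] are thus visits to corners, and the condition $\varepsilon+\delta<1/2$ used there says that these corners have size below $1/2$.

**Theorem 4.** *Let $n\ge2$, $\varepsilon>0$, $0<\delta\le1/4$ and $\varepsilon+\delta<1/2$.*

*(a) Suppose that $\mathcal C_\varepsilon$ is described by $m$ inequalities and that the central path visits all $\mathcal N_\delta(v_t)$ in order. Then*
$$m\ge\frac{2^n}{12\,\varepsilon^{n-1}\delta\,(1+(n-1)\delta)}\ge\frac{(n-1)4^n}{12},\qquad K\ge\frac{2^n-2}5 .$$

*(b) Such visits occur if the single inequality $1+\sum_k2^k\varepsilon^{1-k}x_k\ge0$ is added $h\ge5\cdot2^n/(\varepsilon^{n-1}\delta)$ times to the $2n$ defining inequalities.*

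*Proof.* (a) Write $x^t=x(\mu_t)$, and let $t$ be even. The sets $S(t)$ and $S(t+1)$ differ only in the element $1$. So $1-2\delta\le|x_1^{t+1}-x_1^t|\le1$, and for $k\ge2$,
$$|x^{t+1}_k-x^t_k|\le\varepsilon|x^{t+1}_{k-1}-x^t_{k-1}|+\varepsilon^{k-1}\delta .$$
By induction,
$$|x^{t+1}_k-x^t_k|\le\varepsilon^{k-1}(1+(k-1)\delta).\tag{11}$$

Both $s_1$ and $\bar s_1$ change by a factor of at least $(1-\delta)/\delta$ between these two points. Adding the two identities (8) and using (9), we get
$$(x_n^{t+1}-x_n^t)\Big(\frac1{\mu_t}-\frac1{\mu_{t+1}}\Big)\ge\frac2{3\delta}.$$
Apply (11), and sum over the $N/4$ even values $t\ge N/2$. The intervals $[1/\mu_{t+1},1/\mu_t]$ are disjoint, so
$$\frac1{\mu_{N/2}}\ge\frac{N}{6\,\varepsilon^{n-1}\delta\,(1+(n-1)\delta)}.$$
Since $n\in S(N/2)$, we have $x_n^{N/2}\ge1-\varepsilon-\delta>1/2$. Taking $y=0$ in (7) gives $m\ge1/(2\mu_{N/2})$, which is the first bound. For the second, put $a=(n-1)\delta$ and note that
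$$\varepsilon^{1-n}\ge2^{n-1}(1-2\delta)^{1-n}\ge2^{n-1}e^{2a}\ge2^na(1+a).$$

By (11), the chords $x^{t+1}-x^t$ with $t$ even have length at most $\sum_{k\ge1}2^{1-k}(1+\frac{k-1}4)=\frac52$. Their first coordinates alternate in sign and have modulus at least $1/2$. As in Section 4.1, $K\ge\frac25(2^{n-1}-1)$.

(b) Let $L$ be the slack of the added inequality. On the cube, $1\le L\le\frac32\,2^n\varepsilon^{1-n}$. At $x=x(\mu)$ put
$$H=\frac h{L(x)}\ge\frac3\delta,\qquad D_k=\varepsilon^{k-1}\Big(\frac1{\bar s_k}-\frac1{s_k}\Big).$$
The stationarity conditions become
$$D_n=2^nH-\frac{\varepsilon^{n-1}}\mu,\qquad D_k=2^kH-|D_{k+1}|-\frac{2\varepsilon^k}{\max\{s_{k+1},\bar s_{k+1}\}}\quad(k<n).$$
Each maximum is at least $1/2-\varepsilon>\delta$. The last terms in the recursion therefore sum to at most $2/\delta$.

The ratio $D_n/H$ is continuous in $\mu$. It tends to $-\infty$ as $\mu\to0$ and to $2^n$ as $\mu\to\infty$. Hence there are $\mu_0<\dots<\mu_{N-1}$ with $D_n=H\xi_n(t)$ at $\mu_t$. Comparing the recursions for $D_k$ and $\xi_k$ gives $|D_k-H\xi_k(t)|\le2/\delta$ for all $k$.

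As $\xi_k(t)$ is odd, $D_k$ has the sign of $\xi_k(t)$, and $|D_k|\ge1/\delta$. This gives $\bar s_k\le\varepsilon^{k-1}\delta$ for $k\in S(t)$, and $s_k\le\varepsilon^{k-1}\delta$ otherwise. □

For $\delta\le1/n$, the two parts determine the least number of inequalities as $\Theta(2^n\varepsilon^{1-n}/\delta)$. Taking $\varepsilon=(n-1)/(2n)$ and $\delta=1/(4n)$ in (b) recovers the order $n4^n$ of [14]. By (a), no parameters covered by the theorem give a smaller order. The curvature estimate gives a lower bound of the order $2^n$ anticipated in [10].

*Remark 4.* Gärtner, Helbling, Ota, and Takahashi [11] showed that $\mathcal C_\varepsilon$ has a planar shadow with $2^n$ vertices, which explains why one repeated inequality can suffice. As $\varepsilon\to1/2$, the coefficients in (b) become proportional to those in the expansion of a parabola in iterated tent maps, as used in [16].

## 6 Conclusions

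For neighborhoods of size $\delta\le1/4$, the exponential redundancy in the constructions of [8, 9, 10, 14] is forced by the shape of the classical cube. On a cube whose vertices project to a geometric progression on a parabola, $O(n/\delta)$ copies of one inequality make the central path follow the entire simplex path. The optimal number of inequalities for visiting all corners is now known within an additive $n+1$. It is known within an absolute constant factor when the decrease $\nu\ge4$ of the duality gap is prescribed.

Confinement to the tube was proved only for the instance of Theorem 1, and it is open whether it can be had with the counts of Theorems 2 and 3. For the classical cube, the two bounds of Theorem 4 differ by a factor of order $1+n\delta$, so the exact order is also open when $n\delta$ is large.
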